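# An Exponential Separation Between SGD and Gradient Descent on Overparameterized Shallow Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for overparameterized networks treat minibatch noise as a cost, often paid for with extra width. We prove that it can instead reduce the required width exponentially. We train both layers of a shallow network with a smoothed ReLU on $m$ random inputs with random labels, both of inverse-polynomial scale, starting from LeCun weights and constant positive biases. At every width up to $e^{\Omega(m)}$, gradient descent with stable learning rates stays at chance-level training accuracy forever. From the same initialization, SGD with any batch size from $1$ to $m-1$ converges linearly to zero loss, with width and running time polynomial in $m$. The Jacobian is singular at initialization, and minibatch noise itself creates the features needed to fit the data.

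## 1 Introduction

How wide must a network be for a first-order method to reach zero training loss? The usual argument shows that the Jacobian is nonsingular at initialization and that the iterates stay nearby. Stochastic gradients make the second step harder. Accordingly, for $m$ examples and batch size $b$, Anonymous obtains a sufficient number of parameters $\tilde\Omega(m^2/\sqrt b)$. This is smallest for gradient descent (GD) and largest for single-example stochastic gradient descent (SGD).

Such results are upper bounds, so they leave a basic question open. *Does the overparameterization that training actually needs depend on the batch size, and in which direction?* We show that the dependence can be exponential, and that it can favor SGD.

**Our contributions:**

- We prove that SGD memorizes $m$ random labels at polynomial width, in polynomial time, for every batch size $b<m$. The learning rate is constant, and there is no injected noise or regularization.
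- We prove that on the same problem GD classifies at most 51% of the training set correctly. This holds at all times, for all widths up to exponential, and for all learning-rate schedules below 98% of the stability threshold.
- We develop an averaging argument that follows SGD while the rank of the Jacobian grows from $d+1$ to $m$, where $d$ is the input dimension.

| Reference | Algorithm | Initial Jacobian | Conclusion for width $k$ |
|---|---|---|---|
| Oymak & Soltanolkotabi (2020) | GD or SGD on layer 1 | nonsingular | $dk=\tilde\Omega(m^2)$ suffices |
| Song et al. (2021) | GD | nonsingular | $dk=\tilde\Omega(m^{3/2})$ suffices |
| Anonymous | SGD | nonsingular | $dk=\tilde\Omega(m^2/\sqrt b)$ suffices |
| This paper | SGD, any $b<m$ | rank $d+1$ | $k=m^{O(1)}$ suffices |
| This paper | GD | rank $d+1$ | $k>e^{dm/9}$ is necessary |

Table 1: Overparameterization for zero quadratic loss. The last two rows concern the same network, data and initialization.

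**Related work.** Liu et al. (2023) show that SGD can match the width and learning rate of GD when the initial tangent kernel is nonsingular. We adapt their argument for the last phase of training.

Spurious local minima at which a network is affine on the data were constructed by Yun et al. (2019). Holzmüller & Steinwart (2022) prove that GD reaches similar minima on one-dimensional data. Boursier & Flammarion (2025) give three-point datasets on which gradient flow from small initialization fails at every width. Our lower bound is of this kind. The main contribution is the accompanying positive result for SGD.

Gradient noise induces a slow drift along manifolds of minimizers (Blanc et al., 2020; Li et al., 2022). Zhang et al. (2026) show that label noise shrinks the first layer of a two-layer linear network, and Beneventano et al. (2024) study a related effect of minibatch noise. This drift is the mechanism we use. The limit theorem of Li et al. (2022) requires a fixed manifold on which the Hessian has constant rank. Here the dimension grows, and SGD must pass through $m-d-1$ increases of rank.

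Zhou et al. (2019) escape a spurious minimum of a convolutional model using injected, annealed noise. Other separations between stochastic and full-batch methods concern generalization (Amir et al., 2021; HaoChen et al., 2021). We are not aware of a published superpolynomial separation between the widths that SGD and GD need to minimize a training loss.

**Lazy training.** In our setting, the linearization of the network at initialization is affine on the data and cannot fit it. SGD moves every bias by a constant. Its success therefore lies outside the lazy regime of Chizat et al. (2019).

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, and $C$ for absolute constants. On $\mathbb R^m$ we also use $\langle p,q\rangle_m=p\cdot q/m$ and its norm $\|\cdot\|_m$. Asymptotic notation refers to $m\to\infty$.

## 2 A Local Convergence Result for SGD

Let $\Phi(\theta)\in\mathbb R^m$ be the outputs of a model and let $Y\in\mathbb R^m$ be the labels. Put $r=\Phi-Y$ and $h=\|r\|_m^2$. SGD on $h/2$ is the iteration

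$$\theta^{t+1}=\theta^t-\frac\eta b\sum_{i\in\mathcal I_t}r_i(\theta^t)\nabla\Phi_i(\theta^t),\tag{1}$$

where the $\mathcal I_t$ are independent, uniformly random $b$-element subsets of $[m]$. GD is the case $b=m$.

**Proposition 1.** *Suppose that $\|\nabla\Phi^*(\theta^0)\rho\|\ge\mu\|\rho\|$ for all $\rho\in\mathbb R^m$. On the ball of radius $\mu/(2\beta_\Phi)$ around $\theta^0$, suppose that $\nabla\Phi$ is $\beta_\Phi$-Lipschitz and $\eta\|\nabla\Phi_i\|^2\le1/2$ for all $i$. Let $\beta_\Phi\|r(\theta^0)\|\le\alpha\mu^2$ with $0<\alpha\le1/32$. Then, with probability at least $1-C\alpha$, the iterates converge to a zero of $h$ and*

$$h(\theta^t)\le\frac{e^{-\nu t/2}}{\alpha\nu^2}h(\theta^0)\quad\text{for all }t,\qquad \nu=\frac{\eta\mu^2}{4m}.$$

This is a variant of a result of Liu et al. (2023), and Appendix A gives a proof. Its hypotheses will fail at initialization. Our task is to show that SGD reaches a point where they hold.

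## 3 Global Optimality of SGD and Failure of Gradient Descent

**Setup.** Let $\bar x_i=(1,x_i)\in\mathbb R^{d+1}$. Neuron $j\in[k]$ has output weight $v_j$ and input weights $w_j=(\beta_j,u_j)$, where $\beta_j$ is its bias. All parameters are trained. The network is

$$\Phi_i(\theta)=\sum_{j=1}^kv_j\phi(w_j\cdot\bar x_i),\qquad \phi(z)=\tfrac16\left[(z+1)_+^3-2z_+^3+(z-1)_+^3\right].\tag{2}$$

The activation is twice continuously differentiable, has $\phi',\phi''\in[0,1]$, and equals the ReLU outside $[-1,1]$.

**Assumption 1.** *Fix $A\ge8$. Let $\log^2m\le d\le m^{1/100}$, $\epsilon=m^{-1/2}$ and $m^{-A}\le\delta\le m^{-8}$. The data are $x_i=\epsilon\hat x_i$ and $Y_i=\delta y_i$. The $\hat x_i$ are uniform on the unit sphere of $\mathbb R^d$, the $y_i$ are uniform signs, and all are independent.*

**Initialization.** Independently of each other and of the data,

$$u_j^0\sim\mathcal N(0,I/d),\qquad v_j^0\sim\mathcal N(0,1/k),\qquad\beta_j^0=2.\tag{3}$$

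**Remark 1.** The weights follow the LeCun scheme. Constant positive biases were used, for example, by Krizhevsky et al. (2012). The scales $\epsilon$ and $\delta$ are essential to our proof. They can equivalently be viewed as an input multiplier $\epsilon$ and an output multiplier $1/\delta$, for unit-norm inputs and $\pm1$ labels.

**Theorem 1 (SGD at polynomial width).** *There is $K_0=K_0(A)$ such that the following holds for each fixed $K\ge K_0$. Under Assumption 1 and (3), let*

$$k=\lceil m^K\rceil,\qquad 1\le b\le m-1,\qquad \eta=\gamma/k,\quad m^{-A}\le\gamma\le m^{-8}.$$

*With probability $1-o(1)$, SGD converges to a global minimizer with zero loss, and*

$$h(\theta^t)\le e^{-t/k^2}\qquad\text{for all }t\ge k^3.$$

**Theorem 2 (GD below exponential width).** *Under Assumption 1 and (3), let $1\le k\le e^{dm/9}$. With probability $1-o(1)$, for every schedule $0\le\eta_t\le0.49/k$ and every $t$, the GD iterate has $y_i\Phi_i(\theta^t)\le0$ for at least $0.49m$ indices. In particular, $h(\theta^t)\ge0.49\|Y\|_m^2$.*

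For $k\ge\sqrt m$, the largest Hessian eigenvalue of $h/2$ at initialization is $(4+o(1))k$. The stability threshold is therefore $(0.5+o(1))/k$.

Both theorems start from the same observation. Initially all preactivations exceed $1$, so the network is affine on the data. GD solves the affine regression problem without leaving this region (Appendix D).

To see why SGD leaves, suppose for a moment that the inputs are zero. A step then has the form $(v,\beta)\mapsto(v+\xi\beta,\beta+\xi v)$, which multiplies $\beta^2-v^2$ by $1-\xi^2$. For GD, the sum of all the $\xi^2$ is tiny. For SGD,

$$\mathbb E\,\xi^2\ge\eta^2\kappa h,\qquad \kappa:=\frac{m-b}{b(m-1)}.\tag{4}$$

The biases thus keep shrinking while the loss is bounded away from zero, and neurons eventually reach the curved part of $\phi$.

The next lemma describes which neurons arrive first, and at which examples. Let $\bar F$ be the standard Gaussian tail and define

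$$\sigma=\epsilon/\sqrt d,\qquad G_{ij}=-u_j^0\cdot x_i/\sigma,\qquad M_i=\max_jG_{ij},\qquad k\bar F(\ell_0)=2\log m,\qquad g=m^{-1/10}.$$

Each $G_{ij}$ is standard Gaussian, and $\ell_0^2=(2+o(1))K\log m$. Let $\mathcal A$ be the set of the $d+1$ indices with the smallest $M_i$. We call them *anchors*.

**Lemma 1 (Order of arrival).** *For fixed $K\ge20$ and $k=\lceil m^K\rceil$, the following hold with probability $1-o(1)$.*

1. *No neuron $j$ has $G_{ij}\ge0.8\ell_0$ for two different $i$.*
2. *For every $i$, at most $10\log m$ neurons have $G_{ij}>\ell_0$, and $\sum_j(G_{ij}-\ell_0)_+\le8\log m/\ell_0$.*
3. *For some $\ell_*$, we have $\ell_0<M_i\le\ell_*-g$ on $\mathcal A$ and $M_i\ge\ell_*+g$ off $\mathcal A$.*
4. *The matrix with columns $(1,\hat x_i)$, $i\in\mathcal A$, has smallest singular value at least $m^{-2}/\sqrt{d+1}$.*
5. *The affine function $f$ interpolating $y$ on $\mathcal A$ satisfies $|y_i-f(x_i)|\ge m^{-2}$ for all $i\notin\mathcal A$.*

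The proof is in Appendix B. The main technical result is the following.

**Proposition 2 (SGD makes the Jacobian nonsingular).** *In the setting of Theorem 1, there is a stopping time $\tau$ such that, with probability $1-o(1)$, $\tau\le k^{2.01}$ and at time $\tau$*

$$h\le2\delta^4m^{-30},\qquad \|\nabla\Phi^*\rho\|\ge\delta m^{-6}\|\rho\|\ \text{ for all }\rho,\qquad |v_j|\le1,\ \|w_j\|\le3\ \text{ for all }j.$$

We sketch the proof, which is given in Appendix C. Noise lowers all biases at nearly the same speed, so neurons arrive in the order described by Lemma 1. An arriving neuron then feels gradient forces of order $\eta$, which dominate the drift of order $\eta^2$. We therefore track quantities that these forces conserve.

One such quantity shows that the neuron cannot be pushed back out. Another shows that it cannot advance far enough to meet a second example. Every example outside $\mathcal A$ eventually receives a neuron of its own, and the affine part of the network fits the anchors.

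### 3.1 How the Minibatch Size Affects Width and Time

The width in Theorem 1 is the same for all $b<m$, and its learning rates are admissible in Theorem 2. With everything else unchanged, omitting one random example from each gradient turns permanent failure into global convergence.

Below $m$, the batch size determines the waiting time. We show in Appendix C.7 that SGD first leaves the affine region at step

$$t^\circ=(2\log2+o(1))\,\frac{b(m-1)}{(m-b)\,\eta^2\delta^2}.\tag{5}$$

This is linear in $b$ for $b\ll m$, and still polynomial in $m$ at $b=m-1$.

## 4 Conclusions and Future Work

The overparameterization needed to train a shallow network can be polynomial for every proper minibatch size and exponential for the full batch. Hence there is no general law that larger batches need fewer parameters.

The result has several limitations. It uses positive biases, small inputs and labels, and a specific smoothing of the ReLU. The exponent $K_0$ is large and has not been optimized. Theorem 2 makes no claim about unstable learning rates, which can also shrink the biases. Natural next steps are to treat data of unit scale and to decide whether nearly linear width suffices for SGD here.

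## References

I. Amir, T. Koren, and R. Livni. SGD generalizes better than GD (and regularization doesn't help). *COLT*, 2021.

Anonymous. Linear convergence of SGD on overparametrized shallow neural networks. Manuscript under double-blind review.

P. Beneventano, A. Pinto, and T. Poggio. How neural networks learn the support is an implicit regularization effect of SGD. arXiv:2406.11110, 2024.

G. Blanc, N. Gupta, G. Valiant, and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*, 2020.

E. Boursier and N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. *JMLR*, 26, 2025.

L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

S. Du, W. Hu, and J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

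J. HaoChen, C. Wei, J. Lee, and T. Ma. Shape matters: Understanding the implicit bias of the noise covariance. *COLT*, 2021.

D. Holzmüller and I. Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. *JMLR*, 23, 2022.

A. Krizhevsky, I. Sutskever, and G. Hinton. ImageNet classification with deep convolutional neural networks. *NeurIPS*, 2012.

H. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.

Z. Li, T. Wang, and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.

C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis, and Y.-A. Ma. Aiming towards the minimizers: Fast convergence of SGD for overparametrized problems. *NeurIPS*, 2023.

S. Oymak and M. Soltanolkotabi. Towards moderate overparameterization: Global convergence guarantees for training shallow neural networks. *IEEE JSAIT*, 1, 2020.

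I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1994.

R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 316, 1993.

C. Song, A. Ramezani-Kebrya, T. Pethick, A. Eftekhari, and V. Cevher. Subquadratic overparameterization for shallow neural networks. *NeurIPS*, 2021.

H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 133, 1968.

C. Yun, S. Sra, and A. Jadbabaie. Small nonlinearities in activation functions create bad local minima in neural networks. *ICLR*, 2019.

T. Zhang, Z. Zhou, M. Wang, A. Han, W. Huang, T. Suzuki, and J. Yan. On the learning dynamics of two-layer linear networks with label noise SGD. arXiv:2603.10397, 2026.

M. Zhou, T. Liu, Y. Li, D. Lin, E. Zhou, and T. Zhao. Towards understanding the importance of noise in training neural networks. *ICML*, 2019.

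## A Proof of Proposition 1

Let $R=\mu/(2\beta_\Phi)$. On the ball of radius $R$, the smallest singular value of $\nabla\Phi^*$ is at least $\mu/2$. Let $D_t$ be the distance from $\theta^t$ to $\{r=0\}$, and let $T$ be the exit time from the ball of radius $R/4$.

The path $\dot\theta=-\nabla\Phi(\theta)^+r(\theta^t)$ started at $\theta^t$ has speed at most $2\|r(\theta^t)\|/\mu$. It reaches a zero at time one if it stays in the larger ball. Hence $D_0\le4\alpha R\le R/8$, and

$$D_t\le\min\{2\|r(\theta^t)\|/\mu,\ R/2\}\qquad(t<T).$$

For any zero $\theta^*$ in the larger ball and $t<T$, Taylor's theorem and Jensen's inequality give

$$\mathbb E_t\|\theta^{t+1}-\theta^*\|^2\le\|\theta^t-\theta^*\|^2-\tfrac32\eta h+\frac{\eta\beta_\Phi}m\|r\|\,\|\theta^t-\theta^*\|^2.\tag{A.1}$$

For the zero nearest to $\theta^t$ we have $\beta_\Phi D_t^2\le\|r\|/2$. Thus $\mathbb E_tD_{t+1}^2\le D_t^2-\eta h\le(1-\nu)D_t^2$, and

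$$\eta\sum_{n\ge t}\mathbb E[h(\theta^n)1_{n<T}]\le e^{-\nu t}D_0^2.\tag{A.2}$$

Cauchy–Schwarz on blocks of length $\lceil1/\nu\rceil$ gives $\frac\eta m\sum_t\mathbb E[\|r(\theta^t)\|1_{t<T}]\le CD_0/\mu$.

Now use (A.1) with the zero nearest to $\theta^0$. This yields $\mathbb E\|\theta^{t\wedge T}-\theta^*\|^2\le C\alpha R^2$. Exiting requires distance at least $R/8$ from $\theta^*$, so $\Pr(T<\infty)\le C\alpha$.

Since $D_0^2/\eta\le h(\theta^0)/\nu$, the stated rate follows from (A.2), Markov's inequality and a union bound over $t$. The step lengths are then summable, so the iterates converge. ∎

## B Estimates at Initialization and Proof of Lemma 1

### B.1 Standard estimates

For $p\in\mathbb R^m$, let $p^\parallel$ be its orthogonal projection onto the affine functions of the inputs, and let $p^\perp=p-p^\parallel$. Put $S=\frac1m\sum_i\bar x_i\bar x_i^\top$ and $\pi_i=S^{-1}\bar x_i/m$.

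Concentration on the sphere and second-moment bounds give, with probability $1-o(1)$,

$$\max_{i\ne i'}|\hat x_i\cdot\hat x_{i'}|\le\tfrac1{10},\quad \Big\|\frac1m\sum_i\hat x_i\Big\|\le\frac{\log m}{\sqrt m},\quad \frac I{2d}\preceq\frac1m\sum_i\hat x_i\hat x_i^\top\preceq\frac{2I}d,\quad\|y^\parallel\|_m\le m^{-0.49}.\tag{B.1}$$

The last bound uses $\mathbb E\|y^\parallel\|_m^2=(d+1)/m$. If $\Pi$ is the projection onto the bias coordinate, it follows that

$$\frac{\epsilon^2}{4d}I\preceq S\preceq(1+\epsilon^2)I,\quad \bar x_i^\top S^{-1}\bar x_i\le8d,\quad\|\pi_i\|\le8d,\quad\|S(I-\Pi)\|\le2\epsilon^2\log m.\tag{B.2}$$

For $k\ge\sqrt m$, second moments also give, with probability $1-o(1)$,

$$\Big\|\frac1k\sum_jw_j^0w_j^{0\top}-\operatorname{diag}(4,I/d)\Big\|\le d^{-2},\qquad\|v^0\|\le2,\qquad\Big\|\sum_jv_j^0w_j^0\Big\|\le d.\tag{B.3}$$

For $k=\lceil m^K\rceil$, Gaussian tails and a union bound give, with probability $1-o(1)$,

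$$\|u_j^0\|\le2,\qquad|v_j^0|\le k^{-1/2}\log m,\qquad G_{ij}\le2\ell_0\qquad\text{for all }i,j.\tag{B.4}$$

### B.2 Proof of Lemma 1

For items 1–3, condition on inputs satisfying (B.1).

*Item 1.* The variance of $G_{ij}+G_{i'j}$ is at most $2.2$. So both terms exceed $0.8\ell_0$ with probability at most $e^{-0.58\ell_0^2}\le k^{-1.15}$. Take a union bound over $m^2k$ triples.

*Item 2.* The count is binomial with mean $2\log m$, so Chernoff's bound applies. For the sum, $\bar F(\ell_0+z)\le\bar F(\ell_0)e^{-\ell_0z}$ gives

$$\mathbb E\exp\Big(\frac{\ell_0}2\sum_j(G_{ij}-\ell_0)_+\Big)\le(1+\bar F(\ell_0))^k\le m^2.$$

Each $i$ therefore fails with probability $O(m^{-2})$.

*Item 3.* We have $\Pr(M_i\le\ell_0)\le m^{-2}$. Define $\ell_1>\ell_0$ by $\Pr(M_i\le\ell_1)=4d/m$. The estimate in item 1 implies

$$\Pr(M_i,M_{i'}\le\ell_1)\le(1+o(1))(4d/m)^2.$$

The same bound holds if two neurons are omitted from the maxima. By Chebyshev's inequality, at least $d+2$ indices have $M_i\le\ell_1$, with probability $1-o(1)$.

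Suppose two maxima in $(\ell_0,\ell_1]$ lie within $2g$ of each other. By item 1 they are attained at different neurons. The Gaussian density beyond $\ell_0$ is at most $2\ell_0\bar F(\ell_0)$. A union bound over the two examples and the two neurons bounds the probability of this event by

$$Cm^2k^2\cdot g\ell_0\bar F(\ell_0)^2\cdot(d/m)^2=O(d^2g\ell_0\log^2m)=o(1).$$

Take $\ell_*$ midway between the $(d+1)$-th and $(d+2)$-th smallest maxima.

*Items 4 and 5.* Now condition on the weights instead, so that $M_i$ depends only on $\hat x_i$. An affine function of $\hat x_i$ with slope at least $1/2$ has density at most $C\sqrt d$.

For each $i$, select the $d$ other examples with the smallest maxima, and a unit vector $(z_0,z)$ orthogonal to their columns. This vector is independent of $\hat x_i$. The event $|z_0+z\cdot\hat x_i|\le m^{-2}$ is impossible if $\|z\|<1/2$, and otherwise has probability at most $C\sqrt d\,m^{-2}$. If $i\in\mathcal A$, the selected examples are exactly $\mathcal A\setminus\{i\}$. By a union bound, each anchor column is at distance at least $m^{-2}$ from the span of the others. The rows of the inverse matrix thus have norm at most $m^2$, which proves item 4.

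The anchor labels are not all equal, except with probability $2^{-d}$. Their interpolant then has slope at least $1$ in $\hat x$. Repeating the argument with the $d+1$ other examples of smallest maxima proves item 5. ∎

We will use two consequences of item 4. For every affine $p$ and all coefficients $\rho$,

$$\max_i|p(x_i)|\le m^{2.1}\max_{i\in\mathcal A}|p(x_i)|,\qquad \|\rho_{\mathcal A}\|\le m^{2.1}\Big\|\sum_{i\in\mathcal A}\rho_i(1,\hat x_i)\Big\|.\tag{B.5}$$

## C Proofs of Proposition 2 and Theorem 1

Fix data and weights satisfying Lemma 1 and (B.1)–(B.4). Only the minibatches remain random. We write $\mathbb E_t$ for expectation given the past and $\Delta$ for a one-step increment.

The symbol $\mathsf P$ denotes a power of $m$ whose exponent may change between occurrences and depends on $A$, **but not on $K$**. We choose $K_0$ last, so that each of the finitely many such factors is at most $k^{0.01}$.

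A martingale in Euclidean space with $n$ increments of norm at most $c$ moves by at most $c\sqrt{nm}$, except with probability $2e^{-m/2}$ (Pinelis, 1994). We apply this to polynomially many martingales and time intervals, all stopped at the time $\tau$ defined below. We work on the event, of probability $1-o(1)$, that all these bounds hold.

### C.1 A truncated network

Let $\psi(\zeta)=\zeta_+^3/6$ and $\zeta_{ij}=1-w_j\cdot\bar x_i$. Whenever $\zeta_{ij}\le1$, we have $\phi(w_j\cdot\bar x_i)=w_j\cdot\bar x_i+\psi(\zeta_{ij})$.

Put $\mathcal S_i=\{j:G_{ij}>\ell_0\}$ for $i\notin\mathcal A$, and $\mathcal S_i=\emptyset$ for $i\in\mathcal A$. These sets are disjoint and contain at most $10m\log m$ neurons in total. We call those neurons *special* and the rest *ordinary*. For $j\in\mathcal S_i$ write $\zeta_j=\zeta_{ij}$.

We analyze SGD on the truncated outputs

$$\sum_jv_jw_j\cdot\bar x_i+N_i,\qquad N_i=\sum_{j\in\mathcal S_i}v_j\psi(\zeta_j).\tag{C.1}$$

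Section C.6 shows that this gives the same iterates as (2) up to time $\tau$. Until then, $r$ and $h$ refer to (C.1).

Define

$$\vartheta_i=-\frac\eta b\,r_i1_{i\in\mathcal I_t},\qquad\xi=\sum_i\vartheta_i\bar x_i,\qquad L(\theta)p=(w_j\cdot p,\ v_jp)_{j\in[k]},\qquad V_i=\nabla N_i.$$

The component of $V_i$ at $j\in\mathcal S_i$ is $(\psi(\zeta_j),-v_j\psi'(\zeta_j)\bar x_i)$. A step of SGD is

$$\Delta\theta=L\xi+\sum_i\vartheta_iV_i.\tag{C.2}$$

Let $a=\sum_ir_i\pi_i$, so that $r_i^\parallel=a\cdot\bar x_i$. Write $h^\parallel=\|r^\parallel\|_m^2$ and $h^\perp=\|r^\perp\|_m^2$. Since $r^\perp=(N-Y)^\perp$, the latter depends only on special neurons. The moments of sampling without replacement give

$$\mathbb E_t\xi=-\eta Sa,\qquad\Sigma:=\mathbb E_t\xi\xi^\top=\eta^2\Big[\frac\kappa m\sum_ir_i^2\bar x_i\bar x_i^\top+(1-\kappa)Saa^\top S\Big].\tag{C.3}$$

Here $\kappa\ge m^{-2}$ and $b\kappa\ge1/m$. Let $s_t$ be the bias-bias entry of $\Sigma$, so $s_t\ge\eta^2\kappa h$. Define a reference bias and three thresholds by

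$$\bar\beta_0=2,\quad\bar\beta_{t+1}=(1-s_t/2)\bar\beta_t,\qquad\beta_*=1+\sigma\ell_*,\quad\bar\zeta=\sigma\ell_0/10,\quad h_*=\delta^4m^{-30}.$$

For large $m$ we have $\sigma\le\bar\zeta\le m^{-1/2}$. Let $\tau$ be the first time at which one of the following occurs:

- **(i)** $h^\perp\le h_*$.
- **(ii)** $\bar\beta_t\le\beta_*$.
- **(iii)** One of these bounds fails: $\|r^\parallel\|_m\le m$; $|v_j|\le\bar\zeta$ and $\|w_j-(\bar\beta_t,u_j^0)\|\le m^{-1/4}$ for all $j$; $\zeta_j\le\bar\zeta$ for special $j$.

Before $\tau$ we have $\|w_j\|<3$, and $\xi$, $\vartheta$ and each neuron's step are $O(\mathsf P/k)$. Moreover,

$$\frac1{\mathsf Pk^2}\le s_t\le\frac{\mathsf P}{k^2},\qquad\frac{s_t}2\le\bar\beta_t-\bar\beta_{t+1}\le s_t,\qquad\sum_{t<\tau}s_t\le2,\qquad\tau\le\mathsf Pk^2.\tag{C.4}$$

We will rule out (iii) and then (ii).

### C.2 The affine residual relaxes quickly

Set

$$F=\nabla a=L+\sum_iV_i\pi_i^\top,\qquad\Gamma=F^\top F,\qquad e=\Gamma^{-1}a,\qquad\omega=\sum_i\vartheta_i^\perp V_i.$$

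Since $\vartheta_i^\parallel=\pi_i\cdot\xi$, equation (C.2) becomes $\Delta\theta=F\xi+\omega$. The vector $\omega=O(\mathsf P/k)$ is supported on special neurons.

We have $\Gamma=\sum_j(w_jw_j^\top+v_j^2I)+O(\mathsf P)$. By (B.3) and the bounds in (iii), its spectrum lies in $[k/(2d),5k]$ for $t\le\tau$.

The identity $a=\sum_jv_jw_j+\sum_i(N_i-Y_i)\pi_i$ shows that the sum of $v_jw_j$ over ordinary neurons is $O(\mathsf P)$. Ordinary neurons enter the first-order part of $\Delta\Gamma$ only through this sum, and they contribute $O(k\|\xi\|^2)$ at second order. Their second-order contribution to $\Delta a$ is $(\xi\cdot\sum v_jw_j)\xi$. There are only $\mathsf P$ special neurons. Hence $\Delta\Gamma=O(\mathsf P/k)$ and

$$\Delta a=\Gamma\xi+F^\top\omega+O(\mathsf P/k^2),\qquad e=O(\mathsf P/k),\qquad\Delta e=\xi+\Gamma^{-1}F^\top\omega+O(\mathsf P/k^3).\tag{C.5}$$

**Lemma C.1.** *For some $t_0\le\mathsf P$, we have $\tau>t_0$ and $h^\parallel\le m^{-3}h^\perp$ on $[t_0,\tau]$. Also $\|r^\parallel\|_m<m$ on $[0,\tau]$.*

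*Proof.* Let $n_0=\lceil m^2/\gamma\rceil$ and $p=S^{1/2}a$, so that $\|p\|=\|r^\parallel\|_m$. Fix $t<\tau$. The matrix $B=\eta S^{1/2}\Gamma_tS^{1/2}$ has spectrum in $[\gamma m^{-1.1},1]$.

During the next $n_0$ steps, (C.3) and (C.5) show that $\Delta p$ equals $-Bp+O(\mathsf P/k)$ plus a martingale difference of norm at most $C\gamma\sqrt m\|r\|_m$. Stop the martingale if $\|r\|_m$ triples. Its accumulated effect is then at most $C\gamma m\sqrt{n_0}\|r_t\|_m\le Cm^{-2}\|r_t\|_m$. Therefore

$$\|p_{t+n}\|\le(1-\gamma m^{-1.1})^n\|p_t\|+m^{-1.9}\|r_t\|_m\qquad(n\le n_0,\ t+n\le\tau).$$

In $\mathsf P$ steps, $\|r^\perp\|_m$ changes by $O(\mathsf P/k)=o(\sqrt{h_*})$, so the tripling never occurs. Iterating over $m$ blocks proves the bounds with $t_0=mn_0$, using $\|p_0\|\le2d$. All other quantities defining $\tau$ move by $O(\mathsf P/k)$ in $t_0$ steps, so $\tau>t_0$. ∎

### C.3 The remaining gradient is rarely large

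Let $\mathcal G=\frac12\nabla h^\perp=\frac1m\sum_ir_i^\perp V_i$, so that $\mathbb E_t\omega=-\eta\mathcal G$. Call a step *calm* if $t\ge t_0$ and $\|\mathcal G\|\le\varrho$.

Here $\varrho$ is a sufficiently small inverse power of $m$, depending only on $A$. Wherever we use its smallness, the competing factor $\mathsf P$ does not depend on $\varrho$. At a calm step,

$$(\zeta_j)_+^3|r_i^\perp|\le6m\varrho\qquad(j\in\mathcal S_i).\tag{C.6}$$

**Lemma C.2.** *We have $\sum_{t<\tau}\|\mathcal G_t\|^2\le\mathsf Pk$, so at most $\mathsf Pk$ steps before $\tau$ are not calm. Moreover, $\max_i|N_i|\le m^{-5}$ for $t\le\tau$.*

*Proof.* The vector $q=F^\top\mathcal G$ is $O(\mathsf P)$ and has increments $O(\mathsf P/k)$. By Taylor's theorem and (C.5),

$$\tfrac12\Delta h^\perp=\Delta(q\cdot e)+\mathcal G\cdot\omega+O(\mathsf P/k^2).$$

The term $\mathcal G\cdot\omega$ is $-\eta\|\mathcal G\|^2$ plus a martingale difference of size $O(\mathsf P/k)$. Summing over $n$ steps gives

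$$\tfrac12(h^\perp_{t+n}-h^\perp_t)+\eta\sum_{t\le t'<t+n}\|\mathcal G_{t'}\|^2\le\mathsf P\big(\sqrt n/k+n/k^2\big).\tag{C.7}$$

Taking the whole interval $[0,\tau)$ proves the first claim.

If $\|\mathcal G\|\le\varrho$, then $\langle r^\perp,N\rangle_m=\sum_jv_j\mathcal G_{v_j}\le m\varrho\le\delta^2$. Hence $h^\perp=\langle r^\perp,N-Y\rangle_m\le\delta^2+\delta\sqrt{h^\perp}$, and so $h^\perp\le4\delta^2$. This bound also holds at time zero.

Every $t\le\tau$ is at most $\mathsf Pk$ steps after such a time. By (C.7), $h^\perp\le4\delta^2+\mathsf Pk^{-1/2}\le9\delta^2$ throughout. Thus $\max_i|N_i^\perp|\le4\sqrt m\,\delta$. Since $N^\parallel=-N^\perp$ on $\mathcal A$, (B.5) gives $\max_i|N_i|\le m^3\delta\le m^{-5}$. ∎

### C.4 The drift created by minibatch noise

Write $p_t\simeq q_t$ if $\sum_{t\in I}(p_t-q_t)=O(\mathsf P/k)$ for every interval $I\subset[0,\tau)$. Since $\tau\le\mathsf Pk^2$, the following are all $\simeq0$:

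- terms of size $O(\mathsf P/k^3)$;
- increments of a process of size $O(\mathsf P/k)$;
- martingale differences of size $O(\mathsf P/k^2)$;
- terms of size $O(\mathsf P/k^2)$ that vanish at calm steps.

Consider the Lyapunov operator $\mathcal L(U)=\eta(S\Gamma U+U\Gamma S)$. Its inverse is $U\mapsto\int_0^\infty e^{-z\eta S\Gamma}Ue^{-z\eta\Gamma S}\,dz$. This inverse preserves positive semidefiniteness, has norm $O(\mathsf P)$, and has increments $O(\mathsf P/k)$. Define

$$Z_t=-\eta\,\mathcal L^{-1}(\Sigma)\,\Gamma S\quad(t\ge t_0),\qquad Z_t=-\tfrac12s_t\Pi\quad(t<t_0).$$

For $t\ge t_0$ we have $Z+Z^\top=-\Sigma$.

**Lemma C.3.** *For $t<\tau$, we have $|\operatorname{tr}Z|\le s_t$ and $\|Z+\frac12s_t\Pi\|\le3\epsilon s_t$. When $N=0$, the latter bound improves to $\epsilon m^{-0.47}s_t$. If $\Lambda_t$ is an adapted matrix of size $O(\mathsf P)$ with increments $O(\mathsf P/k)$, then*

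$$\langle\Lambda,e\xi^\top\rangle\simeq\langle\Lambda,Z\rangle.\tag{C.8}$$

*Proof.* For the bounds we may assume $t\ge t_0$. Then $\eta^2h^\parallel\le s_t/m$ by Lemma C.1. Equations (C.3) and (B.2) give $\operatorname{tr}\Sigma\le2s_t$, which bounds $\operatorname{tr}Z$. With $U=\mathcal L^{-1}(\Sigma)$, they also give

$$2\eta\operatorname{tr}(\Gamma^{1/2}U\Gamma^{1/2})=\operatorname{tr}(S^{-1}\Sigma)\le9ds_t.$$

The condition number of $\Gamma$ is at most $10d$. Therefore

$$\|Z(I-\Pi)\|\le Cd^{3/2}s_t\|S(I-\Pi)\|\le C\epsilon m^{-0.48}s_t.$$

The remaining column is determined by $Z+Z^\top=-\Sigma$. Its diagonal entry is $-s_t/2$, and

$$\|(I-\Pi)\Sigma\Pi\|\le\eta^2\epsilon\Big(\kappa\Big\|\frac1m\sum_ir_i^2\hat x_i\Big\|+h^\parallel\Big)\le2\epsilon s_t.$$

If $N=0$, then $\|r+Y\|_m=\|r^\parallel+Y^\parallel\|_m\le2\delta m^{-0.49}$. Since $Y_i^2=\delta^2$, (B.1) improves the last bound to $C\epsilon m^{-0.49}s_t$. This proves the estimates on $Z$.

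For (C.8), first replace $e\xi^\top$ by its conditional mean $-\eta ee^\top\Gamma S$. By (C.5),

$$\mathbb E_t\Delta(ee^\top)=-\mathcal L(ee^\top)+\Sigma+O(\mathsf P/k^3).$$

Solving for $ee^\top$ shows that the two sides of (C.8) differ, up to terms $\simeq0$, by $\langle\Lambda',\mathbb E_t\Delta(ee^\top)\rangle$. Here $\Lambda'$ satisfies the same hypotheses as $\Lambda$. This difference is $\simeq\Delta\langle\Lambda',ee^\top\rangle\simeq0$. ∎

Define the drift of a neuron by $\mathcal D_t(v,w)=(v\operatorname{tr}Z_t,\ Z_t^\top w)$. The next lemma uses the perturbed test function method (Kushner, 1984). We apply it to polynomially many functions, all fixed at time zero.

**Lemma C.4 (Averaging).** *Let $\Psi$ be a $C^3$ function of one neuron, or of two neurons in the same $\mathcal S_i$. Suppose its derivatives up to order three are $O(\mathsf P)$ on the ball of radius $10$. Let $V$ be the restriction of $V_i$ to these neurons, with $V=0$ for an ordinary neuron. If $\Psi$ is affine or $\nabla\Psi\cdot V\equiv0$, then*

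$$\Delta\Psi\simeq\nabla\Psi\cdot(\mathcal D_t\theta+\vartheta_iV)+\mathrm{err}_t,\qquad|\mathrm{err}_t|\le\|\nabla\Psi\|\big(\iota_t+m^{-1/4}s_t1_{V\ne0}\big),$$

*where $0\le\iota_t\le m^{-2}s_t$ and $\sum_{t<\tau}\iota_t\le\mathsf Pk^{-1/2}$.*

*Proof.* Restrict $\theta$ and $L$ to the neurons concerned, and put $q=L^\top\nabla\Psi$. Taylor's theorem gives

$$\Delta\Psi\simeq q\cdot\xi+\vartheta_i\nabla\Psi\cdot V+\tfrac12\nabla^2\Psi(\Delta\theta,\Delta\theta).$$

By (C.5) and summation by parts,

$$q\cdot\xi\simeq-\mathrm Dq[\Delta\theta]\cdot(e+\xi)-q\cdot\Gamma^{-1}F^\top\omega.$$

The derivative of $q$ is given by $\mathrm Dq[z]\cdot p=\nabla^2\Psi(z,Lp)+\nabla\Psi\cdot L(z)p$. Substitute $\Delta\theta=L\xi+\vartheta_iV$. There are three groups of terms.

*The term containing $\omega$.* Its conditional mean is at most $\|\nabla\Psi\|\mathsf Pk^{-2}\|\mathcal G\|$ in absolute value. Take $\iota_t=\mathsf Pk^{-2}\|\mathcal G\|$ at calm steps and $\iota_t=0$ otherwise. The pointwise bound on $\iota_t$ follows from the choice of $\varrho$. The bound on its sum follows from Lemma C.2 and Cauchy–Schwarz.

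*The second-order terms without $V$.* By (C.8), we may replace $\xi\xi^\top$ by $\Sigma$ and $(e+\xi)\xi^\top$ by $Z+\Sigma=-Z^\top$. The two Hessian terms then cancel, because the symmetric part of $Z$ is $-\Sigma/2$. Since $L(L\xi)p=(v\,\xi\cdot p,\ p\,\xi^\top w)$, what remains is $\nabla\Psi\cdot\mathcal D_t\theta$.

*The second-order terms containing $V$.* These are

$$-\vartheta_i\,\mathrm Dq[V]\cdot(e+\xi)+\vartheta_i\nabla^2\Psi(V,L\xi)+\tfrac12\vartheta_i^2\nabla^2\Psi(V,V).$$

Let $\hat\zeta$ be the largest $(\zeta_j)_+$ among the neurons concerned. Then $\|V\|+\|\mathrm DV\|\le C\hat\zeta\bar\zeta\le C/m$. By hypothesis, $\nabla^2\Psi\,V$ is either zero or $-(\mathrm DV)^\top\nabla\Psi$. Hence

$$\|\mathrm Dq[V]\|+\|\nabla^2\Psi\,V\|\le C\hat\zeta\bar\zeta\|\nabla\Psi\|.$$

At calm steps, $\mathbb E_t\|\xi\|^2\le2s_t$ and $\mathbb E_t\vartheta_i^2\le\eta^2h/b\le ms_t$. The terms without $e$ therefore have conditional mean $O(m^{-1/2}s_t\|\nabla\Psi\|)$.

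For the term with $e$, write $\vartheta_ie=e\xi^\top\pi_i+\vartheta_i^\perp e$. By (C.8), the first part may be replaced by $Z\pi_i$, and it contributes $O(ds_t\|\nabla\Psi\|/m)$. The second part contributes a conditional mean of size at most $\mathsf Pk^{-2}\hat\zeta|r_i^\perp|\,\|\nabla\Psi\|$. At calm steps, (C.6) gives $\hat\zeta|r_i^\perp|\le\mathsf P\varrho^{1/3}$, so this is at most $m^{-2}s_t\|\nabla\Psi\|$. ∎

### C.5 The path of a neuron

For special $j$, let $t_j$ be the first $t\le\tau$ with $\zeta_j>0$, called its *arrival time*. Set $t_j=\infty$ if there is no such time or if $j$ is ordinary. Let $t^\circ=\min_jt_j$.

**Before arrival.** Here $V=0$. Apply Lemma C.4 to the coordinates of the neuron, compare with the recursion for $\bar\beta$, and use Gronwall's inequality with $\sum s_t\le2$. For $t\le t_j\wedge\tau$, this gives $|v_j^t|\le\mathsf Pk^{-1/2}$ and

$$\|w_j^t-(\bar\beta_t,u_j^0)\|\le C\sum_{n<t}\|Z_n+\tfrac12s_n\Pi\|+\mathsf Pk^{-1/2}.$$

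Before $t^\circ$ we have $N=0$, so up to $t^\circ$ the right side is at most $\sigma m^{-0.46}$. If $t^\circ\le\tau$, then (B.4) implies $\bar\beta_{t^\circ}\le1+3\sigma\ell_0$. Hence $\sum_{t^\circ\le t<\tau}s_t\le6\sigma\ell_0$, and later steps add only $C\epsilon\sigma\ell_0$. For all $t\le t_j\wedge\tau$ and all $i$, we conclude that

$$\|w_j^t-(\bar\beta_t,u_j^0)\|\le\sigma m^{-0.45},\qquad\zeta_{ij}^t=1-\bar\beta_t+\sigma G_{ij}+o(\sigma g).\tag{C.9}$$

For $j\in\mathcal S_i$ put $D_j=\sigma(G_{ij}-\ell_0)$. We have $\bar\beta_\tau\ge\beta_*-\mathsf P/k^2$ and $\ell_*>\ell_0+g$. If $j$ arrives, (C.9) therefore gives $0\le\bar\beta_{t_j}-\bar\beta_\tau\le D_j-\sigma g/2$. Together with (C.4) and item 2 of Lemma 1, this yields

$$\sum_{t_j\le t<\tau}s_t\le2D_j,\qquad D_j\ge\sigma g/2,\qquad\sum_{j'\in\mathcal S_i}D_{j'}\le\frac{41\bar\zeta}K.\tag{C.10}$$

**Conserved quantities.** For $j\in\mathcal S_i$ define

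$$\tilde v_j=\sqrt3\|\bar x_i\|v_j,\qquad J_j=\zeta_j^2-\tilde v_j^2,\qquad Q_j^\pm=\zeta_j(\zeta_j\pm\tilde v_j).$$

Let $c=\|\bar x_i\|/(2\sqrt3)$. Where $\zeta_j>0$, the derivatives along $V_i$ are

$$\dot{\tilde v}_j=c\zeta_j^3,\qquad\dot\zeta_j=c\tilde v_j\zeta_j^2,\qquad\dot J_j=0,\qquad\dot Q_j^\pm=\pm c(Q_j^\pm)^2.\tag{C.11}$$

Where $\zeta_j\le0$, they all vanish. The conservation of $J_j$ is analogous to the balancedness law of Du et al. (2018). The last identity shows that $1/Q_j^++1/Q_{j'}^-$ is also conserved, for any two neurons of $\mathcal S_i$ with $\zeta_j,\zeta_{j'}>0$.

**Lemma C.5 (A neuron keeps advancing).** *Let $j\in\mathcal S_i$, $t_j\le t\le\tau$ and $c_t=\sum_{t_j\le n<t}s_n$. Then*

$$\zeta_j^t\ge c_t/5-\mathsf P/k,\qquad|\tilde v_j^t|\le\max\{\zeta_j^t,k^{-0.4}\},\qquad w_j^t=w_j^{t_j}-\zeta_j^t\frac{\bar x_i}{\|\bar x_i\|^2}+o(\sigma).$$

*Proof.* After arrival, $\beta_j=1+o(1)$. By Lemma C.3, the drift of $\zeta_j$ is $(\frac12+o(1))s_t$ and that of $v_j$ is $o(s_t)$.

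Let $t'$ be the first time after $t_j$ with $\max\{\zeta_j,|v_j|\}\ge k^{-0.4}$. Before $t'$ we have $\|\vartheta_iV\|\le\mathsf Pk^{-2.2}=o(s_t)$. For $t\le t'\wedge\tau$, Lemma C.4 applied to $\zeta_j$ and $v_j$ gives

$$\zeta_j^t=(\tfrac12+o(1))c_t+O(\mathsf P/k),\qquad|v_j^t|\le o(c_t)+\mathsf Pk^{-1/2}.$$

So if $t'\le\tau$, then at time $t'$ we have $\zeta_j=(1+o(1))k^{-0.4}$, $v_j=o(k^{-0.4})$ and $c_{t'}\le3k^{-0.4}$.

From $t'$ on, apply Lemma C.4 to $J_j$. While $|\tilde v_j|\le\zeta_j$, we have $\|\nabla J_j\|\le C\zeta_j$, and hence

$$J_j^t\ge\underline J_t:=\tfrac12k^{-0.8}+\tfrac12\sum_{t'\le n<t}\zeta_j^ns_n.$$

A single step changes $\zeta_j$ by $o(k^{-0.4})$, so $\zeta_j$ cannot change sign. By induction, $|\tilde v_j|\le\zeta_j$ and $\zeta_j^t\ge\underline J_t^{1/2}$ up to $\tau$. It follows that $\underline J_t^{1/2}$ increases by at least $s_t/5$ per step. This proves the first two claims.

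Finally, let $z$ be a unit vector orthogonal to $\bar x_i$. Its bias coordinate is at most $\epsilon$ in absolute value, and $z\cdot w_j$ is conserved by $V$. By Lemmas C.3 and C.4, $z\cdot w_j$ changes by at most $Cm^{-1/4}\sigma\ell_0$ after $t_j$. Applying this to an orthonormal basis of $\bar x_i^\perp$ gives the last claim. ∎

**Lemma C.6 (A neuron does not advance far).** *For every special $j$ and $t<\tau$, we have $\zeta_j<\bar\zeta/2$.*

*Proof.* For $j,j'\in\mathcal S_i$, let $H_{jj'}=(1/Q_j^++1/Q_{j'}^-)^{-1}$ when $\zeta_j,\zeta_{j'},Q_j^+,Q_{j'}^-$ are all positive. Let $H_{jj'}=0$ otherwise.

Put $z_0=\bar\zeta\sigma g$. Choose a smooth $\chi$ that vanishes on $[0,z_0]$, with $0\le\chi'\le1$, $\chi(z)\ge z-2z_0$, and derivatives up to order three bounded by $\mathsf P$. By (C.11), $\Psi=\chi(H_{jj'})$ satisfies the hypotheses of Lemma C.4. Its gradient is at most $C\bar\zeta$ before $\tau$, and it vanishes at time $\max\{t_j,t_{j'}\}$. Using (C.10), we obtain

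$$H_{jj'}\le C\bar\zeta\min\{D_j,D_{j'}\}\le C\bar\zeta^2/K.\tag{C.12}$$

Suppose that $\zeta_j\ge\bar\zeta/2$. Since $J_j=2H_{jj}$, (C.12) gives $|\tilde v_j|\ge\bar\zeta/4$ for large $K$. Assume $v_j>0$. The other case is the same with the signs exchanged.

We then have $Q_j^+\ge\bar\zeta^2/4>2H_{jj'}$ for every $j'\in\mathcal S_i$. Any neuron with $\zeta_{j'}>0>v_{j'}$ must therefore have $Q_{j'}^-\le2H_{jj'}$, and so

$$|v_{j'}|\zeta_{j'}^3\le(Q_{j'}^-)^2\le C\bar\zeta^2D_{j'}^2.$$

Only these neurons contribute negatively to $N_i$. By (C.10), for large $K$,

$$6N_i\ge\bar\zeta^4/64-C\bar\zeta^4/K^2\ge\bar\zeta^4/100.$$

Since $\bar\zeta^4\ge m^{-2.02}$, this contradicts Lemma C.2. ∎

### C.6 Proof of Proposition 2

**Alternative (iii) does not occur.** Lemma C.1 controls $r^\parallel$. Neurons that have not arrived are controlled by (C.9) and the preceding bound on $v_j$. For the others, Lemmas C.5 and C.6 give, at time $\tau$,

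$$\zeta_j,\ |v_j|\le\bar\zeta/2+\mathsf P/k,\qquad\|w_j-(\bar\beta_\tau,u_j^0)\|\le C\sigma\ell_0<m^{-1/4}.$$

**The truncation is exact.** Consider an omitted pair, $j\notin\mathcal S_{i'}$. Then $G_{i'j}\le\ell_*-g$, so (C.9) gives $\zeta_{i'j}<0$ for $t\le t_j\wedge\tau$.

If $j$ arrives, item 1 of Lemma 1 and (C.9) give $\zeta_{i'j}^{t_j}\le-2\bar\zeta+o(\sigma)$. By Lemma C.5, this quantity later increases by at most $\bar\zeta+o(\sigma)$, so it stays negative. All retained pairs have $\zeta_j<1$. Thus (2) and (C.1) agree near every iterate up to $\tau$, and they generate the same iterates.

**Alternative (ii) does not occur.** Suppose that $\bar\beta_\tau\le\beta_*$. By (C.4), at least $k^2/\mathsf P$ times $t<\tau$ satisfy $\bar\beta_t\le\beta_*+0.1\sigma g$. By Lemma C.2, one of them is calm. Fix that time.

For $i\notin\mathcal A$, choose $j$ with $G_{ij}\ge\ell_*+g$. By (C.9), it has arrived by the time $\bar\beta$ falls to $\beta_*+0.9\sigma g$. So at the chosen time, Lemma C.5 gives $\zeta_j\ge\sigma g/10\ge1/m$. Then (C.6) gives $|r_i^\perp|\le6m^4\varrho$ for every $i\notin\mathcal A$.

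Since $\sum_ir_i^\perp(1,\hat x_i)=0$, (B.5) bounds the anchor coordinates by $m^8\varrho$. Hence $h^\perp<h_*$, contradicting $t<\tau$.

**The Jacobian at time $\tau$.** Alternative (i) must hold. By Lemma C.1, $h\le2h_*$, and so $\|r\|\le2\delta^2m^{-14.5}$.

On the anchors, the affine part of (C.1) equals $\delta f+r$. By (B.5), it is within $m^{2.1}\|r\|$ of $\delta f$ at every input. Item 5 of Lemma 1 now gives $|N_i|\ge\delta m^{-2}/2$ for $i\notin\mathcal A$. Since $\sum_{j\in\mathcal S_i}|v_j|\le1/2$, some $j\in\mathcal S_i$ has $\psi(\zeta_j)\ge\delta m^{-2}$.

Let $\rho\in\mathbb R^m$, $p=\sum_i\rho_i\bar x_i$ and $n=\|\nabla\Phi^*\rho\|$. The $v_j$-coordinate of $\nabla\Phi^*\rho$ is $w_j\cdot p$ for ordinary $j$, and $w_j\cdot p+\rho_i\psi(\zeta_j)$ for $j\in\mathcal S_i$.

The ordinary neurons satisfy $\sum w_jw_j^\top\succeq I$, so $\|p\|\le n$. The special neurons then give $|\rho_i|\le4m^2n/\delta$ for $i\notin\mathcal A$. Consequently $\|\sum_{i\in\mathcal A}\rho_i(1,\hat x_i)\|\le7m^3n/\delta$, and (B.5) gives $\|\rho\|\le m^6n/\delta$. ∎

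### C.7 Proof of Theorem 1 and of (5)

On the unit ball around $\theta^\tau$, we have $|v_j|\le2$ and $\|\nabla\Phi_i\|^2\le Ck$. The Hessian of each $\Phi_i$ is block diagonal, with norm at most $4$ there.

By the strong Markov property, we may apply Proposition 1 at time $\tau$ with

$$\mu=\delta m^{-6},\qquad\beta_\Phi=4\sqrt m,\qquad\alpha=8m^{-2}.$$

Its rate satisfies $\nu\ge k^{-1.01}$. With probability $1-o(1)$, the iterates therefore converge to a zero of $h$, and $h(\theta^t)\le k^3e^{-\nu(t-\tau)/2}$ for $t\ge\tau$. This is at most $e^{-t/k^2}$ for $t\ge k^3$. ∎

For (5), note that $t^\circ\le\tau$ because $N\ne0$ at time $\tau$. On $[t_0,t^\circ)$ we have $N=0$, so $s_t=(1+o(1))\eta^2\kappa\delta^2$ by (B.1), (C.3) and Lemma C.1. The first $t_0$ steps are negligible. Since $\bar\beta_{t^\circ}=1+o(1)$, we have $\sum_{t<t^\circ}s_t=2\log2+o(1)$, which is (5).

## D Proof of Theorem 2

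### D.1 Narrow networks and affine functions

A family of $n\ge p$ polynomials of degree at most $q$ in $p$ real variables has at most $(8eqn/p)^p$ sign patterns in $\{-,0,+\}^n$ (Warren, 1968; Pollack & Roy, 1993).

Let $k<\sqrt m$, so that the network has $p=k(d+2)\le m^{0.52}$ parameters. Once the signs of the $3mk$ functions $w_j\cdot\bar x_i-z$, $z\in\{-1,0,1\}$, are fixed, the outputs are polynomials of degree at most four. The network thus realizes $e^{o(m)}$ sign patterns on the inputs. The same holds for affine functions.

A fixed pattern agrees with more than $0.51m$ labels with probability at most $e^{-m/5000}$. A union bound proves the theorem for $k<\sqrt m$. For larger $k$, it remains to show that the network stays affine on the data.

### D.2 Wide networks stay affine

Let $\sqrt m\le k\le e^{dm/9}$, and assume (B.1)–(B.3). All initial preactivations exceed $3/2$, except with probability at most $mke^{-dm/8}=o(1)$.

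Put $c=\sum_jv_jw_j$ and $\Gamma=\sum_j(w_jw_j^\top+v_j^2I)$. Let $c^*$ be the coefficient vector of the least-squares affine fit, so $\|c^*\|\le1$, and put $a=c-c^*$. While all preactivations exceed $1$, GD satisfies exactly

$$\xi=-\eta_tSa,\qquad\Delta(v_j,w_j)=(w_j\cdot\xi,\ v_j\xi),\qquad\Delta a=\big(\Gamma+(\xi\cdot c)I\big)\xi.$$

The spectrum of $\Gamma_0$ lies in $[k/(2d),4.01k]$. Diagonalize $\Gamma_0^{1/2}S\Gamma_0^{1/2}=Q\Lambda Q^\top$ and set $p=Q^\top\Gamma_0^{-1/2}a$. The entries of $\eta_t\Lambda$ lie in $[0,1.98]$, and

$$\Delta p=-(I+E_t)\eta_t\Lambda p,\qquad\|E_t\|\le\frac{2d}k\big(\|\Gamma-\Gamma_0\|+|\xi\cdot c|\big),\qquad\|\xi\|\le\sqrt{2d/k}\,\|\eta_t\Lambda p\|_1.$$

We prove by induction that

$$\|p_t\|_1+\frac1{200}\sum_{n<t}\|\eta_n\Lambda p_n\|_1\le\|p_0\|_1.\tag{D.1}$$

Assume (D.1) at time $t$. By (B.3), $\|p_0\|_1\le Cd^2/\sqrt k$, so $\sum_{n\le t}\|\xi_n\|\le d^3/k$. Each neuron $\theta_j=(v_j,w_j)$ has therefore moved by at most $2d^3\|\theta_j^0\|/k$.

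Since $\|\theta^0\|^2\le6k$, every preactivation has moved by $O(d^3/\sqrt k)=o(1)$, and the network is still affine. Also $\|\Gamma-\Gamma_0\|+\|c\|\le Cd^3$, so $\sqrt{d+1}\,\|E_t\|=o(1)$.

Using $|1-z|\le1-z/100$ on $[0,1.98]$, we get

$$\|p_{t+1}\|_1\le\|p_t\|_1-\Big(\frac1{100}-o(1)\Big)\|\eta_t\Lambda p_t\|_1.$$

This gives (D.1) at time $t+1$. Hence the network is affine on the data at all times, for every admissible schedule, and Appendix D.1 completes the proof. ∎
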